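# On the Fourth-Order Near-Optimality of Shrinking Horizon MPC without a Smooth Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of a control-affine system with nondegenerate additive white noise of size $\epsilon$. Shrinking horizon Model Predictive Control (MPC) is known to lose only $O(\epsilon^4)$ against the optimal stochastic policy when the deterministic value function is smooth. We remove this hypothesis, for bounded $\mathcal C^5$ data and MPC that replans continuously to global optimality. If the linearization along optimal trajectories is controllable on an initial window $[0,\tau]$, the loss accrued after that window is $O(\epsilon^4)$, even from shocks and conjugate points. For fully actuated systems we prove three further results. First, this loss is at most $C\epsilon^4/\tau^2$ from every initial state once $\tau\ge C\epsilon\sqrt{\log(1/\epsilon)}$, and this order is sharp. Second, the total loss, averaged locally over the initial time and state, is $O(\epsilon^4\log^2(1/\epsilon))$. Third, the total loss from a given point is $O(\epsilon^4)$ if and only if the open-loop optimum is unique and non-conjugate. At every other point it is at least $c\epsilon^2$ along a sequence $\epsilon\to0$.

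## I. INTRODUCTION

This paper concerns the stochastic system
$$dx=(f(x)+g(x)u)\,dt+\epsilon\,dw,\tag{1}$$
where $w$ is a Wiener process and $\epsilon$ is small. The aim is to minimize $\mathbb E[\int_t^Tc(x_s,u_s)\,ds+c_T(x_T)]$, with $c(x,u)=l(x)+\frac12u^{\mathsf T}Ru$.

Shrinking horizon MPC (MPC-SH) avoids the Hamilton-Jacobi-Bellman (HJB) equation by repeatedly solving the noise-free problem from the current state. Mohamed, Chakravorty, Goyal and Wang [1, Theorem 1] showed that its excess cost is $O(\epsilon^4)$ when the HJB solution and the policies are smooth. Messerer et al. [2] proved a discrete-time counterpart under uniqueness and second-order sufficiency. The underlying expansion goes back to Fleming [3], see also [4], and holds locally in the region of strong regularity.

Nonconvex problems with smooth data commonly violate these hypotheses. They have shocks, where several plans are optimal, and conjugate points, where the Riccati equation blows up. The extension to nonsmooth solutions is left open in [1]. Matched expansions at shocks are studied in [5].

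The general estimates available through such singularities compare the stochastic and deterministic value functions. For uniformly convex Hamiltonians, their difference is $O(\epsilon^2\log(1/\epsilon))$ uniformly, by Chaintron and Daudin [6] and Cirant and Goffi [7], and $O(\epsilon^2)$ in $L^1$ [8]. These rates are sharp, so they give only second-order bounds on the loss of MPC.

**Contributions:** We work with bounded $\mathcal C^5$ data and continuous, globally optimal replanning, and assume no regularity of the value function. Under a controllability condition, we show that fourth-order performance can fail only during an arbitrarily short initial window. For fully actuated systems, we find the sharp dependence on the length of this window (Theorem 1). For the same systems, the mean total loss is of fourth order up to logarithms for almost every horizon (Theorem 2). We also characterize the points at which the conclusion of [1] holds, and show that a loss of $o(\epsilon^2)$ already forces a loss of $O(\epsilon^4)$ (Theorem 3).

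The qualitative part of Theorem 1 follows by compactness from an estimate of Fleming's type. The other results rest on an estimate that is uniform near the singular set (Proposition 2) and on a converse (Proposition 3). To our knowledge, both are new. Their proofs use Glaeser's inequality [9], the pairing of forward and backward value functions from weak KAM theory (e.g. [10]), the estimate of [6], and the standard method of blow-up followed by Liouville's theorem.

Section II formulates the problem and outlines the argument. Section III contains the perturbation analysis and Section IV the main theorems. Section V establishes sharpness by an example. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. Problem Formulation

Let $x\in\mathbb R^n$ and let $w$ be standard. Any positive definite covariance reduces to this case by a linear change of state. Throughout,
$$0<\epsilon\le\tfrac12,\qquad \eta=\epsilon^2\log(1/\epsilon),\qquad G=gR^{-1}g^{\mathsf T},\qquad |p|_G^2=p^{\mathsf T}Gp .$$
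Unless stated otherwise, the positive constants $c,C$ depend only on the problem data.

**Assumption 1 (A1).** *Data.* $R$ is positive definite. The functions $f,g,l,c_T$ are $\mathcal C^5$ and are bounded together with these derivatives.

**Assumption 2 (A2).** *Full actuation.* $G(x)\ge\theta I$ for some $\theta>0$ and all $x$.

A1 is always in force. A2 is used only where stated.

Let $J$ be the optimal stochastic cost-to-go and $\phi$ the deterministic one. With $H(x,p)=l+p\cdot f-\frac12|p|_G^2$, the HJB equation is
$$\partial_tJ+H(x,\nabla J)+\tfrac{\epsilon^2}{2}\Delta J=0,\qquad J(T,\cdot)=c_T.\tag{2}$$

We use the following standard facts [11], [12]. The function $\phi$ is bounded, Lipschitz and semiconcave in $x$, and solves (2) with $\epsilon=0$ almost everywhere. Optimal open-loop controls exist. Each equals $-R^{-1}g^{\mathsf T}p$ along a characteristic
$$\dot x=H_p,\qquad \dot p=-H_x,\qquad x_T=y,\quad p_T=\nabla c_T(y).\tag{3}$$
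We denote this solution by $(X_t(y),P_t(y))$ and call $y$ its *label*. Along an optimal characteristic, $p_t$ is a supergradient of $\phi(t,\cdot)$.

The function $J$ solves (2) classically, $|\nabla J|\le C$, and $-R^{-1}g^{\mathsf T}\nabla J$ is an optimal feedback. To see that the gradient bound is uniform, first truncate the controls. The optimal control has bounded conditional energy, so Khasminskii's lemma gives $\mathbb E\exp(c\int|u|^2)\le2$. Gronwall's inequality then bounds $\nabla J$ independently of $\epsilon$ and of the truncation.

We quote two vanishing viscosity estimates:
$$\|J-\phi\|_\infty\le C\epsilon,\qquad\text{and under A2,}\quad\|J-\phi\|_\infty\le C\eta.\tag{4}$$
The first is classical [13]. The second is [6, Theorem 1.2] for the uniformly convex Hamiltonian $-H$ and viscosity $\epsilon^2$. The growth conditions of [6] can be arranged without changing the solutions: cut off $-H$ beyond the gradient bound, and add a large multiple of a convex function of $p$ with quadratic growth that vanishes within that bound.

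*MPC-SH* applies, at each $(t,x)$, the initial control of a globally optimal open-loop plan on $[t,T]$. Ties are broken measurably. This is the optimal deterministic feedback, with which [1, Corollary 1] identifies its algorithm. Its drift is bounded and equals $b=H_p(x,\nabla\phi)$ almost everywhere. By Girsanov's theorem, the closed loop is well defined in law and has a density, so the tie-breaking rule is immaterial.

Let $\varphi$ be the cost of MPC-SH on (1). Its *loss* is $\Gamma=\varphi-J$. Itô's formula for $J$ gives
$$\Gamma(t,x)=\tfrac12\,\mathbb E\int_t^T|\nabla J-\nabla\phi|_G^2(s,x_s)\,ds.\tag{5}$$
Here $\mathbb E$ refers to the MPC-SH closed loop, and $\mathbb E^*$ will refer to the optimal one. By the Markov property, $\mathbb E\,\Gamma(\tau,x_\tau)$ is exactly the part of (5) accrued after time $\tau$.

If $N$ is Lipschitz and $\Delta N\le h(s)$ in distributions, with $h$ bounded, then along a closed loop with bounded drift $\beta$,
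$$dN\le\big(\partial_sN+\beta\cdot\nabla N+\tfrac{\epsilon^2}2h\big)ds+\epsilon\nabla N\cdot dw.\tag{6}$$
This follows by mollification, because the state has a density. Taking $N=\phi$ gives
$$J\le\varphi\le\phi+C\epsilon^2.\tag{7}$$
Hence $\Gamma\le C\epsilon$ in general, and $\Gamma\le C\eta$ under A2.

**Definition 1.** A point $(t,x)$ is *regular* if it has exactly one optimal characteristic and the Jacobian $X_t'(y)$ is invertible at its label. The latter condition says that the point is not conjugate. The set of regular points is $\mathcal R$. All other points are *singular*.

### B. Heuristic Overview

On $\mathcal R$, the costs $J$ and $\varphi$ share the expansion $\phi+\epsilon^2J^1$. Optimal trajectories move away from the singular set, so the question is whether they do so faster than the noise can bring them back.

Two numbers describe the local geometry. The number $\lambda$ is small near conjugate points, and $\mu\le\lambda$ is also small near shocks. We show that $\phi$ is smooth on a ball of radius about $\mu\sqrt\lambda$. After time $\tau$, both numbers are at least of order $\tau$. The smooth ball then has radius at least of order $\tau^{3/2}$, which exceeds the noise scale $\epsilon\sqrt\tau$ once $\tau\gg\epsilon$.

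For the converse, we magnify a singular point at a scale where the noise and the singularity balance. A small loss would make the limiting value function both inviscid and viscous, which forces it to be affine.

## III. A PERTURBATION ANALYSIS WITHOUT SMOOTHNESS

The proofs for this section are in the Appendix.

### A. Performance at Regular Points

The two results here are classical in substance [3], [11]. We include proofs because we need them without A2.

**Lemma 1.** (a) $\mathcal R$ is relatively open, $\nabla\phi$ is $\mathcal C^4$ on it, and each of its time slices has full measure.

(b) Let $\bar x$ be optimal from $(t,x)$, and let $s>t$. Then $(s,\bar x_s)\in\mathcal R$ if either $(t,x)\in\mathcal R$ or the dynamics linearized along this trajectory are controllable on $[t,s]$.

On $\mathcal R$, define
$$J^1(t,x)=\tfrac12\int_t^T\Delta\phi(s,\bar x_s)\,ds,\qquad V=\phi+\epsilon^2J^1 .$$
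Then $\partial_tJ^1+b\cdot\nabla J^1+\frac12\Delta\phi=0$. Let $\sigma\le T$ be a stopping time up to which $(s,x_s)$ stays in a compact subset of $\mathcal R$. Itô's formula gives
$$(\varphi-V)(t,x)=\mathbb E\Big[\tfrac{\epsilon^4}2\int_t^\sigma\Delta J^1\,ds+(\varphi-V)(\sigma,x_\sigma)\Big],\tag{8}$$
$$(J-V)(t,x)=\mathbb E^*\Big[\int_t^\sigma\Big(\tfrac{\epsilon^4}2\big(\Delta J^1-|\nabla J^1|_G^2\big)+\tfrac12|\nabla(J-V)|_G^2\Big)ds+(J-V)(\sigma,x_\sigma)\Big].\tag{9}$$
Both boundary terms vanish when $\sigma=T$.

**Proposition 1.** For each compact $\mathcal K\subset\mathcal R$, we have $\Gamma\le C_{\mathcal K}\epsilon^4$ on $\mathcal K$.

**Remark 1.** If $\phi$ and the optimal feedback are $\mathcal C^1$, as in [1], then every point is regular. Indeed, the optimal trajectory is unique, and its endpoint is a differentiable right inverse of $X_t$. In our setting, Proposition 1 therefore contains [1, Theorem 1].

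### B. The Value Function near Its Singular Set

Assume A2 for the rest of Section III. We first represent $\phi$ through a dual function that stays smooth at singular points.

**Lemma 2.** There are $\kappa\ge1$ and $r_0\in(0,1]$ with the following property. Fix $(t,x)$ and an optimal characteristic with co-state $p$ at time $t$. Then
$$U(a)=\phi(t,x)+p\cdot a+\tfrac\kappa2|a|^2-\phi(t,x+a)$$
is convex and nonnegative. Moreover, there is a function $k$ on $\{|v|\le r_0\}$ with $\|k\|_{\mathcal C^4}\le C$, $k(0)=0$ and $\nabla k(0)=0$, such that:

(i) $U(a)+k(v)\ge a\cdot v$ for all $a$ and all $|v|\le r_0$.

(ii) If $p'$ is an optimal co-state at $(t,x+a)$, then $v=\kappa a-(p'-p)$ is a subgradient of $U$ at $a$. If also $|a|,|v|\le r_0$, then $a=\nabla k(v)$ and equality holds in (i). At the corresponding label, $X_t'=\nabla^2k(v)M$ with $\|M\|+\|M^{-1}\|\le C$.

(iii) $A=\nabla^2k(0)$ satisfies $0\le A\le I$, and for all vectors $e,v$,
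$$|\nabla^3k(0)[e,e,v]|\le C\big(|e|_A|e||v|+|e|^2|v|_A\big).\tag{10}$$

Let $\lambda$ be the least eigenvalue of $A$. At a regular point, $A^{-1}=\kappa I-\nabla^2\phi$. There we also let $\mu$ be the largest number such that $U(a)\le|a|^2/(2\mu)$ for all $a$. Thus $0<\mu\le\lambda\le1$ on $\mathcal R$.

**Lemma 3.** Let $(t,x)\in\mathcal R$ and $\lambda=\lambda(t,x)$. Along the optimal trajectory,
$$\lambda(s,\bar x_s)\ge c(\lambda+s-t).\tag{11}$$
At $(t,x)$,
$$|J^1|\le C\log(2/\lambda),\qquad|\nabla J^1|^2+|\nabla^2J^1|\le C\lambda^{-3}.\tag{12}$$

The next lemma shows that approximate contact with a paraboloid already implies regularity.

**Lemma 4.** There are $c_1,c_2>0$ with the following property. In the setting of Lemma 2, suppose that
$$U(a)\le d+|a|^2/m\quad\text{for all }a,\qquad 0<m\le1,\quad 0\le d\le c_2m^2 .$$
Then $(t,x)$ is regular and $\mu\ge m/8$. Every $(t,z)$ with $|z-x|\le c_1m\sqrt\lambda$ is also regular, with $\lambda(t,z)\ge\lambda/2$.

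### C. A Uniform Closeness Result

Given $t$ and $m\in(0,1]$, write $m_s=m+s-t$. A *barrier* on a space-time region is a Lipschitz function $\psi$ satisfying
$$\partial_s\psi+H(z,\nabla\psi)\ge0\ \text{ a.e.},\qquad\nabla^2\psi\ge-(C/m_s)I\ \text{ in distributions}.$$

**Lemma 5.** Suppose that, for some $p$ and all $a$,
$$\phi(t,x+a)\ge\phi(t,x)-d+p\cdot a-|a|^2/(2m).\tag{13}$$
Then there is a barrier $\psi\le\phi$ on $[t,T]\times\mathbb R^n$ with $\phi-\psi\le d$ along every optimal trajectory from $(t,x)$. At any point $(s,z)$, the function $U$ of Lemma 2 satisfies
$$U(a)\le2(\phi-\psi)(s,z)+C|a|^2/m_s.\tag{14}$$

Since $\phi$ is Lipschitz, (13) holds at every point with $p=0$ and $d=Cm$. At a regular point it holds with $d=0$ and $m=\mu$.

**Lemma 6.** Let $m\ge\epsilon^2$, and let $\psi$ be a barrier on a region containing $(t,x)$. For either closed loop started at $(t,x)$, with probability at least $1-\epsilon^4$,
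$$(\phi-\psi)(s,x_s)\le(\phi-\psi)(t,x)+C\eta$$
up to the exit time from the region.

**Proposition 2.** There is $K\ge2$ such that, at every regular point with $\mu\lambda\ge K\eta$,
$$\Gamma+|J-V|\le C\epsilon^4/\lambda^2 .$$

### D. Loss of Fourth Order at Singular Points

**Proposition 3.** There is $c_0>0$ such that every singular point satisfies
$$\limsup_{\epsilon\to0}\epsilon^{-2}\Gamma(t,x)\ge c_0.$$

## IV. NEAR OPTIMALITY OF SHRINKING HORIZON MODEL PREDICTIVE CONTROL

The first theorem places no regularity condition on the initial state.

**Theorem 1.** *Fourth order after an initial window.* Assume A1, and start at $(0,x)$.

(a) Let $\mathcal B$ be compact and $0<\tau\le T$. Suppose that the linearization along every optimal trajectory from $\mathcal B$ is controllable on $[0,\tau]$. Then, for all $x\in\mathcal B$,
$$\mathbb E\,\Gamma(\tau,x_\tau)+\mathbb E^*\Gamma(\tau,x_\tau)\le C_{\mathcal B,\tau}\,\epsilon^4 .$$

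(b) Under A2, there are $K',C$ such that, for all $x\in\mathbb R^n$ and $K'\sqrt\eta\le\tau\le T$,
$$\mathbb E\,\Gamma(\tau,x_\tau)+\mathbb E^*\Gamma(\tau,x_\tau)\le C\epsilon^4/\tau^2 .$$

*Proof:* (a) Constants here may depend on $\mathcal B$ and $\tau$. The positions at time $\tau$ of optimal trajectories from $\mathcal B$ form a compact set $\mathcal K_0$. By Lemma 1, a closed $\rho$-neighborhood $\mathcal K$ of it consists of points that are regular at time $\tau$.

Consider open-loop controls obeying the common bound of the two feedback laws. There is $d>0$ such that any noise-free trajectory from $x\in\mathcal B$ with
$$\int_0^\tau c(x_s,u_s)\,ds+\phi(\tau,x_\tau)-\phi(0,x)\le d\tag{15}$$
ends within $\rho/2$ of $\mathcal K_0$. Otherwise, weak compactness of the controls and lower semicontinuity of the cost would produce an optimal trajectory that misses $\mathcal K_0$.

Along either noisy closed loop, (4), (6) and Itô's formula bound the left side of (15) by $C\epsilon+\epsilon M_\tau$. Here $M$ is a continuous martingale with bounded quadratic variation. Feeding the realized control to the noise-free system changes the state and cost by at most $C\epsilon\sup|w|$. Hence $x_\tau\in\mathcal K$ outside an event of probability $Ce^{-c/\epsilon^2}$. Proposition 1 and the boundedness of $\Gamma$ give (a).

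(b) Apply Lemmas 5 and 6 with $m=\epsilon^2$ and $d=C\epsilon^2$. With probability at least $1-\epsilon^4$, the point $(\tau,x_\tau)$ satisfies $U(a)\le C\eta+C|a|^2/\tau$. For large $K'$, Lemma 4 makes this point regular with $\lambda\ge\mu\ge c\tau$, and then $\mu\lambda\ge K\eta$. Proposition 2 applies. The exceptional event contributes $O(\epsilon^4)$. ∎

**Corollary 1.** Use the optimal stochastic policy on $[0,\tau]$ and MPC-SH afterwards. The *total* loss of this policy obeys the bounds of Theorem 1, under the respective hypotheses.

*Proof:* Its cost is $J(0,x)+\mathbb E^*\Gamma(\tau,x_\tau)$. ∎

On average, no initial window is needed.

**Theorem 2.** *Fourth order in the mean.* Assume A1 and A2. For every unit ball $B$,
$$\int_0^T\!\!\int_B\big(\Gamma+|J-\phi-\epsilon^2J^1|\big)\,dx\,dt\le C\epsilon^4\log^2(1/\epsilon).$$
Moreover, for almost every $t$, that is, for almost every horizon $T-t$, and for every ball $B$,
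$$\int_B\Gamma(t,x)\,dx\le C_{t,B}\,\epsilon^4\log^4(1/\epsilon).$$

*Proof:* Let $t_c(y)$ be the earliest time in $[0,T]$ from which the characteristic with label $y$ is optimal. This function is lower semicontinuous. Every point has the form $(t,X_t(y))$ with $r=t-t_c(y)\ge0$. The set $\{r=0\}$ is null, and so is its image.

For $r>0$, apply Lemma 5 at time $t_c(y)$ with $m$ sufficiently small, and then Lemma 4. The point is regular, with $\lambda\ge\mu\ge cr$. Lemma 2 gives $|\det X_t'(y)|\le C\lambda$. Characteristics have bounded speed, so those meeting $B$ have labels in a ball $B'$ of radius $C$. For measurable $F\ge0$, the area formula yields
$$\int_0^T\!\!\int_BF\,dx\,dt\le C\int_{B'}\int_0^{T-t_c(y)}F\lambda\,dr\,dy.\tag{16}$$

Fix $y$, and call $r$ *bad* if $\mu\lambda<K\eta$. If $r'$ is bad, then (11) gives
$$\int_0^{r'}\lambda\,dr\le Cr'\lambda(r')\le C\mu(r')\lambda(r')\le C\eta .$$
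Thus $\int_{\rm bad}\lambda\,dr\le C\eta$. By (4) and (7), the bad set contributes $O(\eta^2)$ to the integral of $\Gamma+|J-\phi|$. The same holds for $\epsilon^2|J^1|$. Indeed, (12) bounds it by $C\eta$ when $\lambda\ge\epsilon^2$, and gives $\lambda\epsilon^2|J^1|\le C\epsilon^2\eta$ otherwise.

At the remaining values of $r$, we have $\lambda\ge c(r+\epsilon)$. By Proposition 2, they contribute at most
$$C\epsilon^4\int_0^T\frac{dr}{r+\epsilon}\le C\epsilon^4\log(1/\epsilon).$$
This proves the first claim.

For $\epsilon\in[2^{-j-1},2^{-j}]$, use the bad set belonging to $2^{-j}$. The same bounds give a single majorant $F_j\ge\Gamma$ with integral at most $Cj^22^{-4j}$. Hence $\sum_jj^{-4}2^{4j}\int_BF_j\,dx$ is integrable in $t$, and so finite for almost every $t$. A countable cover by unit balls gives the second claim. ∎

**Theorem 3.** *Exact range of the fourth-order law.* Assume A1 and A2. At any $(t,x)$, the following are equivalent as $\epsilon\to0$:

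(i) the open-loop optimum is unique and the point is not conjugate;

(ii) $\Gamma(t,x)=O(\epsilon^4)$;

(iii) $\limsup\epsilon^{-2}\Gamma(t,x)<c_0$.

*Proof:* Proposition 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Proposition 3 gives (iii)⇒(i). ∎

**Stochastic MPC.** The expensive step in stochastic MPC is optimization over feedback policies. By Corollary 1, fourth-order accuracy requires this step only on an arbitrarily short fixed window. This resembles the short robust horizon used in multi-stage MPC [14]. Theorem 3 shows that, at singular initial states, the window cannot be omitted.

## V. AN ANALYTICAL EXAMPLE

Take $n=1$, $T=1$, $f=l=0$ and $g=R=1$. Choose $c_T$ satisfying A1 with
$$c_T(y)=\tfrac14y^4-\tfrac12y^2\ \text{ on }[-1,1],\qquad c_T\ge-\tfrac14,\qquad c_T''(y)>-1\ \text{ for }y\ne0 .$$
For $|y|\le1$, the characteristics are $X_t(y)=ty+(1-t)y^3$.

**Proposition 4.** There are $K'',\tau_0,c>0$ such that the following holds for $K''\epsilon\le\tau\le\tau_0$. From any point $(t,X_t(y))$ with $t\le\tau$ and $2\sqrt\tau\le y\le3\sqrt\tau$, MPC-SH accrues a loss of at least $c\epsilon^4/\tau^2$ during $[\tau,2\tau]$.

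*Proof:* Let $\mathcal D$ be the region with times at most $2\tau$ and labels in $[\sqrt\tau,4\sqrt\tau]$. At $(s,x)\in\mathcal D$ with label $y$, put $F(z)=c_T(z)+(z-x)^2/(2(1-s))$. Then $\phi=\min F=F(y)$. The Cole-Hopf formula gives
$$\partial_x(J-\phi)=-\langle v\rangle/(1-s),$$
where $\langle v\rangle$ is the mean under the density proportional to $e^{-F(y+v)/\epsilon^2}$. For $|y+v|\le1$,
$$F(y+v)-F(y)=\tfrac\alpha2v^2+yv^3+\tfrac14v^4\ge cv^2(y^2+v^2),\qquad\alpha=3y^2+\tfrac s{1-s}.$$
For small $\tau_0$, the range $|y+v|\ge1$ contributes $O(e^{-c/\epsilon^2})$.

Rescaling $v$ by $\sqrt\tau$ gives a Laplace integral with large parameter $\tau^2/\epsilon^2$. Its phases form a compact family with a nondegenerate minimum. Uniformly on $\mathcal D$, therefore,
$$\langle v\rangle=-3\epsilon^2y\alpha^{-2}\big(1+O(\epsilon^2/\tau^2)\big).$$
For large $K''$, this gives $|\partial_x(J-\phi)|\ge c\epsilon^2\tau^{-3/2}$.

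On $\mathcal D$, the drift $b=(y-x)/(1-s)$ is $C/\tau$-Lipschitz in $x$. The nominal trajectory stays at distance at least $c\tau^{3/2}$ from the sides of $\mathcal D$. Until exit, Gronwall's inequality bounds the deviation from it by $C\epsilon\sup_{t\le s\le2\tau}|w_s-w_t|$. For large $K''$, the state therefore stays in $\mathcal D$ with probability at least $1/2$. Now use (5). ∎

**Discussion.** The order $\epsilon^4/\tau^2$ in Theorem 1(b) is thus sharp. Fixing $\tau=\tau_0$ shows that the exponent four in Theorem 2 is also sharp.

In this example $F$ is always strictly convex, so $\phi$ is $\mathcal C^1$. Nevertheless $(0,0)$ is conjugate, and the loss there is not $o(\epsilon^2)$. Hence differentiability of $\phi$ alone does not imply the fourth-order law. The smoothness of the policy, which [1] also assumes, excludes this example.

## VI. CONCLUSION

For bounded smooth data and controllable linearizations, singularities of the value function can spoil the fourth-order performance of MPC-SH only at the start of the horizon. For fully actuated systems, we have quantified this effect sharply, shown that its mean is of fourth order up to logarithms, and identified every point at which it occurs. We have not determined whether the logarithms are needed. Constraints, unbounded data, a positive replanning interval near singular points, and quantitative bounds for underactuated systems are not treated here.

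## APPENDIX: DETAILED PROOFS OF RESULTS

**Proof of Lemma 1.** (a) Optimal characteristics have bounded speed and co-state, and their limits are optimal. Near a regular point, all optimal labels are therefore close to its label. The inverse function theorem leaves only one, and $\nabla\phi=P_t\circ X_t^{-1}$ locally. This proves openness and smoothness. The optimum is unique wherever $\phi(t,\cdot)$ is differentiable. The theorems of Rademacher and Sard then give full measure.

(b) Let $\mathcal A$ be the state matrix of the linearization. Controllability means that
$$\dot\zeta=-\mathcal A^{\mathsf T}\zeta,\qquad g^{\mathsf T}\zeta=0\quad\text{on }[t,s]\tag{17}$$
forces $\zeta=0$.

Two optimal continuations from $(s,\bar x_s)$ would give two optimal plans from $(t,x)$ that agree on $[t,s]$. This is impossible if $(t,x)$ is regular. In the controllable case, the difference of their co-states solves (17), so the characteristics coincide.

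Now suppose $X_s'(y)e=0$, and let $(\xi,\zeta)=(X'e,P'e)$. The associated control variation on $[s,T]$ has second variation $\xi_s\cdot\zeta_s=0$. Extended by zero to $[t,s]$, it minimizes the nonnegative second variation of the problem from $(t,x)$. It therefore solves the linearization of (3) on all of $[t,T]$, with the same terminal data as $(\xi,\zeta)$. Hence $\xi=0$ on $[t,s]$, and (17) holds. Either hypothesis now gives $e=0$. ∎

**Proof of Proposition 1.** Constants may depend on $\mathcal K$, and it suffices to treat small $\epsilon$. By Lemma 1, tubes of some fixed radius around the optimal trajectories from $\mathcal K$ lie in a compact subset of $\mathcal R$. Let $\sigma$ be the exit time from the tube, capped at $T$.

In the tube, $b$ is Lipschitz, $J^1$ has bounded first and second derivatives, and $|J-V|+|\varphi-V|\le C\epsilon$. By Gronwall's inequality, MPC-SH exits with probability at most $Ce^{-c/\epsilon^2}$. Thus (8) gives $\varphi\le V+C\epsilon^4$.

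The optimal drift differs from $b$ by at most $C|\nabla(J-V)|_G+C\epsilon^2$. Put $Y=\mathbb E^*\int_t^\sigma|\nabla(J-V)|_G^2\,ds$. The inequalities of Gronwall and Markov bound the exit probability by $CY+Ce^{-c/\epsilon^2}$. Then (9) gives
$$J-V\ge-C\epsilon^4+(\tfrac12-C\epsilon)Y\ge-C\epsilon^4 .\qquad∎$$

**Proof of Lemma 2.** Under A2, a path $\gamma$ has cost $\int L(\gamma,\dot\gamma)\,ds+c_T(\gamma_T)$, where
$$L(z,\nu)=l(z)+\tfrac12|\nu-f(z)|^2_{G(z)^{-1}}.$$
The Hamiltonian is conserved along (3) and tends to $-\infty$ as $|p|\to\infty$. All characteristics therefore exist on $[0,T]$, with uniformly bounded co-state and speed. Consequently $y\mapsto(X_t,P_t)$ is uniformly bi-Lipschitz, with bounded derivatives of orders one to four.

Drop the index $t$, and let $S(y)$ be the cost of the characteristic on $[t,T]$. The first variation formula gives $dS=P\cdot dX$. Translate this path by a constant vector. As a function of the translation, its cost has gradient $P$ at zero and a uniformly bounded Hessian. Call the bound $\kappa-1$. Then
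$$\phi(t,z)\le S+P\cdot(z-X)+\tfrac{\kappa-1}2|z-X|^2\quad\text{for all }z,y,\tag{18}$$
with equality at $z=X$ when the characteristic is optimal.

Define
$$a(y)=X-x,\qquad v(y)=\kappa a-(P-p),\qquad\tilde k(y)=S-\phi(t,x)-P\cdot a+\tfrac\kappa2|a|^2 .$$
Then $d\tilde k=a\cdot dv$. By (18),
$$U(a')\ge a'\cdot v(y)-\tilde k(y)\quad\text{for all }a',y,$$
with equality when $y$ is optimal and $a'=a(y)$. This proves convexity and the subgradient statement. The given label $y_0$ yields $U\ge0$.

Put $z=x$ in (18) and expand to second order at $y_0$ in a direction $e$. With $\xi=X'e$ and $\zeta=P'e$, we obtain $\xi\cdot\zeta\le(\kappa-1)|\xi|^2$. Thus $M=\kappa X'-P'$ satisfies
$$Me\cdot\xi\ge|\xi|^2.\tag{19}$$
Hence $|\xi|\le|Me|$, and $|e|\le C(|\xi|+|\zeta|)\le C|Me|$.

By the inverse function theorem, $y\mapsto v(y)$ is invertible on a ball of fixed radius about $y_0$, with uniform bounds. Set $k(v(y))=\tilde k(y)$ there, so that $\nabla k=a$. For small $r_0$, the bi-Lipschitz property places every label with $|a|,|v|\le r_0$ in this ball. This proves (i) and (ii). Inequality (19) reads $A\ge A^2$, so $0\le A\le I$.

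Finally, (i) gives $k\ge0$. For a unit vector $e$ and $|h|\le r_0$,
$$0\le\tfrac12h^2|e|_A^2+\tfrac16h^3\nabla^3k(0)[e,e,e]+Ch^4 .$$
Take $h=\pm r_0|e|_A$, or let $h\to0$ from both sides if $|e|_A=0$. This gives $|\nabla^3k(0)[e,e,e]|\le C|e|_A$. Polarization gives $|\nabla^3k(0)[e,e,v]|\le C(|e|_A+|v|_A)$ for unit $e,v$. Homogeneity gives (10). ∎

**Proof of Lemma 3.** Let $\xi_s=X_s'e$ and $v_s=(\kappa X_s'-P_s')e$. Lemma 2 applies at every $s\ge t$. It shows that $|v_s|$ is comparable to $|e|$, that $\xi_s=A_sv_s$, and that $v_s\cdot\xi_s\ge|\xi_s|^2$. Linearizing (3) gives $\dot\xi=Gv+O(|\xi|)$ and $\dot v=O(|\xi|+|v|)$. Hence
$$\tfrac d{ds}(v\cdot\xi)\ge\tfrac\theta2|v|^2-C|\xi|^2\ge c|e|^2-C\,v\cdot\xi .$$
Integration proves (11).

At a regular point, $\nabla U$ is the local inverse of $\nabla k$. For a unit vector $e$, put $v=A^{-1}e$. Then $|v|\le\lambda^{-1}$ and $|v|_A\le\lambda^{-1/2}$. Differentiating the inverse at the origin gives
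$$\nabla^3U[e^3]=-\nabla^3k[v^3],\qquad\nabla^4U[e^4]=-\nabla^4k[v^4]+3\big|A^{-1/2}\nabla^3k[v,v,\cdot]\big|^2 .$$
By (10), $|\nabla^3k[v,v,e']|\le C\lambda^{-2}|e'|_A$ for all $e'$. Therefore
$$|\nabla^2\phi|\le C\lambda^{-1},\qquad|\nabla^3\phi|\le C\lambda^{-5/2},\qquad|\nabla^4\phi|\le C\lambda^{-4}.\tag{20}$$

Write $\Lambda_s=\lambda+s-t$. We have $\bar x_s=x+\Xi_{s-t}(x,\nabla\phi(t,x))$, where the first two derivatives of $\Xi_r$ are $O(r)$. Thus
$$|\partial_x\bar x_s|\le C\Lambda_s\lambda^{-1},\qquad|\partial_x^2\bar x_s|\le C\Lambda_s\lambda^{-5/2}.$$
Using (11) and (20) along the trajectory, we get $|J^1|\le C\int_t^T\Lambda_s^{-1}ds\le C\log(2/\lambda)$ and
$$|\nabla J^1|\le C\lambda^{-1}\int_t^T\Lambda_s^{-3/2}ds\le C\lambda^{-3/2},$$
$$|\nabla^2J^1|\le C\int_t^T\big(\lambda^{-2}\Lambda_s^{-2}+\lambda^{-5/2}\Lambda_s^{-3/2}\big)ds\le C\lambda^{-3}.\qquad∎$$

**Proof of Lemma 4.** We choose $c_1$ small, and then $c_2\le c_1^2/4$ small. Lemma 2(i) gives $k(v)\ge m|v|^2/4-d$. Adding this inequality at $v$ and $-v$ yields
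$$|v|_A^2\ge\tfrac m2|v|^2-2d-C|v|^4 .$$
Take $|v|^2$ to be a small fixed multiple of $m$. For small $c_2$, we obtain $\lambda\ge m/4$.

Put $\rho=c_1m\sqrt\lambda$, so that $d\le\rho^2/m$. Let $|a|\le\rho$, and let $v$ be the subgradient belonging to any optimal characteristic at $x+a$. Since $U$ is convex and nonnegative,
$$\rho|v|\le\max_{|a'|\le2\rho}U(a')\le5\rho^2/m,\qquad\text{so}\quad|v|\le5c_1\sqrt\lambda .$$
Thus Lemma 2(ii) applies. Also $|v|^2\le5c_1|v|_A$, so Taylor's formula and (10) give $k(v)\ge\frac14|v|_A^2$. Consequently
$$0\le U(a)=a\cdot v-k(v)\le a\cdot v-\tfrac14|v|_A^2.\tag{21}$$
It follows that $|v|_A^2\le4|a||v|\le80c_1^2\lambda^2$.

Every such $v$ therefore lies in the convex set $\{|v|\le5c_1\sqrt\lambda,\ |v|_A\le9c_1\lambda\}$. On this set, (10) gives, for unit $e$,
$$\nabla^2k(v)[e,e]\ge|e|_A^2-C\big(|e|_A|v|+|v|_A+|v|^2\big)\ge\tfrac12|e|_A^2 .$$
So $\nabla k(v)=a$ has only one solution there. Hence $(t,x+a)$ is regular, with $\lambda(t,x+a)\ge\lambda/2$.

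For $|a|\le\rho$, (21) gives $U(a)\le|a|^2/\lambda\le4|a|^2/m$. For $|a|\ge\rho$, the hypothesis gives $U(a)\le2|a|^2/m$. Thus $\mu\ge m/8$. ∎

**Proof of Lemma 5.** Let $\psi_0(x+a)$ be the maximum of $-\|\phi\|_\infty$ and the right side of (13). This function is Lipschitz and satisfies
$$|\psi_0|\le\|\phi\|_\infty,\qquad\psi_0\le\phi(t,\cdot),\qquad\nabla^2\psi_0\ge-I/m.$$
Define
$$\psi(s,z)=\max_{\gamma_s=z}\Big\{\psi_0(\gamma_t)-\int_t^sL(\gamma,\dot\gamma)\,dr\Big\}.$$
Up to sign, this is the value function of a time-reversed problem. It is Lipschitz and solves $\partial_s\psi+H(z,\nabla\psi)=0$ almost everywhere. Dynamic programming gives $\psi\le\phi$. Inserting an optimal trajectory from $(t,x)$ gives $\phi-\psi\le d$ along it.

A maximizing path has $\int|\dot\gamma|^2\le C$, by comparison with the uncontrolled path. For $|a|\le1$, use the competitors $\gamma_r\pm a\,m_r/m_s$. The bounds $|L_{zz}|\le C(1+|\nu|^2)$, $|L_{z\nu}|\le C(1+|\nu|)$ and $|L_{\nu\nu}|\le C$ give
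$$2\psi(s,z)-\psi(s,z+a)-\psi(s,z-a)\le C|a|^2\Big(\frac m{m_s^2}+\int_t^s\big(1+|\dot\gamma|^2+m_s^{-2}\big)dr\Big)\le\frac{C|a|^2}{m_s}.$$
This proves semiconvexity, and hence the same inequality for all $a$. Finally,
$$U(a)\le U(a)+U(-a)=\kappa|a|^2+2\phi(s,z)-\phi(s,z+a)-\phi(s,z-a).$$
Using $\phi\ge\psi$ in the last two terms gives (14). ∎

**Proof of Lemma 6.** Let $N=\phi-\psi$ for MPC-SH, and $N=J-\psi$ for the optimal loop. We have the identity
$$H(z,p')-H(z,p)-H_p(z,p)\cdot(p'-p)=-\tfrac12|p'-p|_G^2 .$$
Together with (2), (6) and the semiconcavity of $\phi$, it gives in both cases
$$dN\le\frac{C\epsilon^2}{m_s}\,ds+dM-\frac\theta{2\epsilon^2}\,d\langle M\rangle,\qquad dM=\epsilon\nabla N\cdot dw .$$
The first term integrates to at most $C\eta$, since $m\ge\epsilon^2$. The exponential martingale inequality gives
$$\mathbb P\Big(\sup_s\big(M_s-\tfrac\theta{2\epsilon^2}\langle M\rangle_s\big)>4\eta/\theta\Big)\le\epsilon^4 .$$
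For the optimal loop, use (4) to replace $J$ by $\phi$. ∎

**Proof of Proposition 2.** Put $m=\mu$. The hypothesis implies $m\ge\epsilon^2$ and $\lambda^2\ge K\eta$. All constants below are independent of $K$. We claim that, with probability at least $1-2\epsilon^4$, either closed loop stays in
$$\mathcal G=\{(s,z)\in\mathcal R:\ s\ge t,\ \lambda(s,z)>c(\lambda+s-t)\}.$$

*Times $s\ge t+\lambda$.* Take the barrier of Lemma 5 with $d=0$. By Lemma 6 and (14), outside an event of probability $\epsilon^4$, every visited point satisfies $U(a)\le C\eta+C|a|^2/m_s$. Here $m_s^2\ge K\eta$ and $m_s\ge\frac12(\lambda+s-t)$. For large $K$, Lemma 4 places the point in $\mathcal G$.

*Times $s\le t+\lambda$.* The same barrier touches $\phi$ along the nominal trajectory $\bar x$. By (11), (14) and Lemma 4, a tube
$$|z-\bar x_s|\le c\,m_s\sqrt\lambda$$
lies in $\mathcal G$. In this tube, $|\nabla^2\phi|+|\nabla b|\le C/\lambda$ and $m_s\le2\lambda$. Set
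$$W(s,z)=\alpha\,e^{-C_1(s-t)/\lambda}\,|z-\bar x_s|^2/m_s .$$
For large $C_1$ and small $\alpha>0$,
$$-\partial_sW-b\cdot\nabla W\ge W/m_s\ge\tfrac12|\nabla W|_G^2 .$$
Therefore $\phi-W$ is a barrier in the tube. We have $W(t,x)=0$, whereas $W\ge c\,m_s\lambda\ge cK\eta$ on the lateral boundary. For large $K$, Lemma 6 rules out an exit, except with probability $\epsilon^4$. This proves the claim.

Choose a relatively open set with compact closure in $\mathcal G$ in which each loop stays with probability at least $1-3\epsilon^4$. Let $\sigma$ be its exit time, capped at $T$. By (4), (7) and (12), $|J-V|+|\varphi-V|\le C\eta$ on $\mathcal G$. Identities (8) and (9) then show that both $\varphi-V$ and $V-J$ are at most
$$C\epsilon^4\int_t^T(\lambda+s-t)^{-3}ds+C\eta\epsilon^4\le C\epsilon^4/\lambda^2 .$$
Since $J\le\varphi$, the result follows. ∎

**Proof of Proposition 3.** *Choice of scale.* A singular point has $t<T$. Fix an optimal characteristic $(\bar x,\bar p)$ from it, and put
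$$\omega(r)=\max_{|a|\le r}\big(U(a)-\tfrac\kappa2|a|^2\big).$$
Since $\phi$ is Lipschitz, $\omega(r)\le Cr$.

For small $r$ we also have $\omega(r)\ge c'r^{3/2}$, where $c'>0$ may depend on the point. Indeed, if a second optimal characteristic exists, then $U$ has a nonzero subgradient at $0$. Otherwise $Ae=0$ for some unit vector $e$. Lemma 2(i) then gives $U(re)\ge hr-Ch^3$, and we take $h$ to be a small multiple of $\sqrt r$.

The continuous function $\omega(r)r^{-7/4}$ thus tends to $\infty$ at $0$ and to $0$ at $\infty$. Maximizing it over half-lines gives arbitrarily small $r$ such that
$$\omega(r')\le\omega(r)(r'/r)^{7/4}\quad\text{for all }r'\ge r.\tag{22}$$
Set $\epsilon^2=\omega(r)$ and $\tau=r^2/\epsilon^2$. Both tend to zero with $r$.

Suppose the proposition is false. We can then choose singular points $(t_j,x_j)$ and radii $r_j$ satisfying (22), such that
$$\tau_j\le(T-t_j)/j,\qquad\Gamma(t_j,x_j)\le\epsilon_j^2/j\ \text{ at noise level }\epsilon_j.$$

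*Rescaling.* Write $t'=t_j+\tau_js$ and $x'=\bar x_{t'}+r_jz$. For $0\le s\le j$, define
$$\phi_j(s,z)=\epsilon_j^{-2}\big[\phi(t',x')-\phi(t',\bar x_{t'})-r_j\bar p_{t'}\cdot z\big].$$
Define $J_j$ in the same way, with $J(t',x')$ as the first term. Using (3), we obtain
$$\partial_s\phi_j+H_j(\nabla\phi_j)=0\ \text{ a.e.},\qquad\partial_sJ_j+H_j(\nabla J_j)+\tfrac12\Delta J_j=0,\tag{23}$$
where
$$H_j(q)=\alpha_j(s,z)+\beta_j(s,z)\cdot q-\tfrac12|q|^2_{G(x')},\qquad|\alpha_j|\le C\tau_j^2|z|^2,\quad|\beta_j|\le C\tau_j|z| .$$
Explicitly, with $\varrho=r_j/\tau_j$, the function $\varrho^2H_j(q)$ is the remainder after the first-order Taylor expansion of $H(\bar x+r_jz,\bar p+\varrho q)$ about $(\bar x,\bar p)$.

By Lemma 2, $\phi_j-\frac12\kappa\tau_j|z|^2$ is concave in $z$ and nonpositive. By (22), $\phi_j(0,z)\ge-\max(1,|z|)^{7/4}$. By A2 and (23), $\partial_s\phi_j\ge-C\tau_j^2|z|^2$. The functions $\phi_j$ are therefore locally uniformly bounded. Semiconcavity makes them locally uniformly Lipschitz in $z$, and (23) does the same in $s$.

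A subsequence converges locally uniformly on $[0,\infty)\times\mathbb R^n$ to a function $\Phi$ with
$$-\max(1,|z|)^{7/4}\le\Phi\le0,\qquad\Phi(s,0)=0,\qquad\min_{|z|\le1}\Phi(0,z)=-1.\tag{24}$$

*Use of the small loss.* In the new variables, the MPC-SH state solves
$$dz_s=(\beta_j-G\nabla\phi_j)\,ds+d\tilde w_s,\qquad z_0=0,$$
with $\tilde w$ a standard Wiener process. Put $D_j=\nabla(J_j-\phi_j)$. Then (5) gives
$$\mathbb E\int_0^j|D_j(s,z_s)|^2\,ds\le\frac2{\theta j}.$$

The drifts are locally bounded uniformly in $j$, so $|z_s|\le1$ with probability at least $1/2$ for all small $s$, uniformly in $j$. The density of $z_s$ is a nonnegative weak solution of the Fokker-Planck equation. The parabolic Harnack inequality [15] bounds its supremum on a compact set by a constant times its infimum on a strictly later compact set. The constant depends only on the two sets and on local bounds for the drift. The densities thus have a uniform positive lower bound on each compact subset of $(0,\infty)\times\mathbb R^n$. Hence $D_j\to0$ in $L^2_{\rm loc}$ there.

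Subtract the equations in (23) and differentiate in $z$:
$$\partial_sD_j+\nabla\big[H_j(\nabla\phi_j+D_j)-H_j(\nabla\phi_j)\big]+\tfrac12\Delta D_j=-\tfrac12\nabla\Delta\phi_j .$$
The bracket tends to zero in $L^1_{\rm loc}$, so the left side tends to zero in distributions. Thus $\nabla\Delta\Phi=0$. By continuity in $s$, this also holds on the slice $s=0$.

So $\Phi(0,\cdot)$ has constant Laplacian and subquadratic growth. By Liouville's theorem it is affine. Being nonpositive and zero at the origin, it vanishes identically. This contradicts (24). ∎
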